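\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Restart complexity analysis of a partial LQP-based alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what restarting and post-processing can achieve for the partial Logarithmic Quadratic Proximal based Alternating Direction Method of Multipliers (ADMM-LQP) with fixed parameters, on convex problems whose KKT mapping has an error bound with modulus $\kappa$. A deterministic strategy performs $m$ runs of $L$ iterations. Its output and its restart points, the latter in a prescribed ball, are arbitrary functions of the earlier iterates. It has no other access to the objective. For large $\kappa$ and all $L\ge\kappa$, the best worst-case reduction of the distance to the solution set is
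\[
\big[\Theta(\kappa/L)\,e^{-\Theta(L/\kappa^2)}\big]^{m/2}.
\]
Restarting from the average of the second half of each run gives the upper bound, and the lower bound holds on polyhedral problems. Hence no averaging or extrapolation of the iterates can replace restarts, and the accelerated complexity $O(\kappa\log(1/\epsilon))$ requires $\Omega(\log(1/\epsilon))$ runs. The lower bound extends to the classical ADMM, the primal-dual hybrid gradient method and the proximal point method with unit parameters. If the saddle point is unique and the duality gap is sharp, one run is still not enough, but $O(\log\log(1/\epsilon))$ runs are.
\end{abstract}

\section{Introduction}

We are concerned with the multi-block convex program
\begin{equation}\label{prob}
\begin{array}{ll}
\min & \sum\limits_{i=1}^{p}f_i(x_i)+g(y)\\
\textrm{s.t.} & \sum\limits_{i=1}^{p}A_ix_i+By=b,\quad x_i\ge0\ (i=1,\ldots,p),\quad y\in\C Y .
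\end{array}
\end{equation}
The constraints $x_i\ge0$ and $y\in\C Y$ are absorbed into $f_i$ and $g$, which are closed proper convex functions. We assume that each $\operatorname{dom}f_i$ contains a positive vector. With $x=(x_1,\ldots,x_p)$, $f(x)=\sum_if_i(x_i)$ and $A=(A_1,\ldots,A_p)$, the Lagrangian and its augmented version are
\[
\C L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle,\qquad
\C L_\beta=\C L+\tfrac\beta2\|Ax+By-b\|^2 .
\]
The set $\C W^*$ of saddle points of $\C L$ is assumed to be nonempty.

The Logarithmic Quadratic Proximal (LQP) regularizer of Auslender, Teboulle and Ben-Tiba \cite{ATB} keeps the iterates in the positive orthant. Yuan and Li \cite{YL} used it within the Alternating Direction Method of Multipliers (ADMM). For problem (\ref{prob}), Bai, Ma, Sun and Zhang \cite{BMSZ} proposed ADMM-LQP, which combines parallel LQP subproblems with two dual updates whose stepsizes lie in
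\[
\C K=\{(\alpha,\tau):\ |\alpha|<1,\ \alpha+\tau>0,\ 1+\alpha+\tau-\alpha\tau-\alpha^2-\tau^2>0\}.
\]
They proved an $O(1/T)$ rate for a \emph{shifted} ergodic average, which may begin at any index, and suggested that this freedom could be used for acceleration. We ask how much acceleration can be extracted from the iterates. There are three common ways to try.
\begin{itemize}
\item \textbf{Averaging.} The method is left alone, and a shifted or weighted mean of its iterates is reported.
\item \textbf{Extrapolation.} The method is again left alone, but the weights may be signed and may depend on the trajectory, as in regularized nonlinear acceleration \cite{SAB}.
\item \textbf{Restarting.} The processed point is fed back as a new starting point.
\end{itemize}

Suppose that the KKT mapping has an error bound with modulus $\kappa$. Such a bound holds on bounded sets for piecewise linear-quadratic problems \cite{Rob}. The last iterate of a Euclidean splitting method then reaches accuracy $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ iterations; see, e.g., \cite{LFP}. Applegate, Hinder, Lu and Lubin \cite{AHLL} showed that restarted averaging needs only $O(\kappa\log(1/\epsilon))$ iterations on linear programs, with $\kappa$ a sharpness constant of the duality gap. Fercoq \cite{Fer} analyzed restarted averaging under a quadratic error bound, and Lu and Yang \cite{LY} analyzed restarted Halpern iterations.

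The lower bounds known to us do not say whether the feedback is needed. Oracle bounds such as \cite{Nem92,OX} allow feedback at every step. The bounds for unrestarted methods in \cite{AHLL,CSYZZ} concern particular outputs, namely the last iterate or the uniform average. Moreover, the examples in \cite{AHLL} are bilinear, and such examples cannot decide the question. When the iteration is affine, every point produced by restarted averaging is itself a weighted average of one uninterrupted run.

We answer the question for every number of restarts. The upper bound comes from the following scheme, in which $d(\cdot,\cdot)$ is the regularizer of Definition \ref{def-lqp}.
\begin{center}
\fbox{\parbox{0.92\textwidth}{
\[
\begin{array}{l}
\textbf{Choose }(\alpha,\tau)\in\C K,\ \beta,r>0,\ L\ge2\textrm{ and }w^0=(x^0,y^0,\lambda^0)\textrm{ with }x^0>0;\\
\textbf{Repeat }m\textrm{ times}\\
\quad\textbf{For }k=0,\ldots,L-1\quad\textrm{(one run of ADMM-LQP)}\\
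\qquad x_i^{k+1}\leftarrow\arg\min_{x_i}\C L_\beta(x_1^k,\ldots,x_i,\ldots,x_p^k,y^k,\lambda^k)+r\,d(x_i,x_i^k)\ \textrm{ for all }i;\\
\qquad\lambda^{k+\frac12}\leftarrow\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b);\\
\qquad y^{k+1}\leftarrow\arg\min_y\C L_\beta(x^{k+1},y,\lambda^{k+\frac12});\\
\qquad\lambda^{k+1}\leftarrow\lambda^{k+\frac12}-\tau\beta(Ax^{k+1}+By^{k+1}-b);\\
\qquad\tilde\lambda^k\leftarrow\lambda^k-\beta(Ax^{k+1}+By^k-b),\quad\tilde w^k\leftarrow(x^{k+1},y^{k+1},\tilde\lambda^k);\\
\quad\textbf{End for}\\
\quad w^0\leftarrow\bar w:=\frac1{L-k_0}\sum_{k=k_0}^{L-1}\tilde w^k,\ \textrm{ where }k_0=\lfloor L/2\rfloor .
\end{array}
\]}}
\end{center}

Our main result, Theorem \ref{th-main}, compares this scheme with all deterministic strategies that use $m$ runs of length $L\ge\kappa$, restart within a prescribed ball, and see the objective only through the iterates. For large $\kappa$, none of them has a better worst-case error, apart from the constants in the contraction factor of each run. For example, accuracy $\kappa^{-1/2}$ costs $\Theta(\kappa^2)$ iterations without restarts, whatever the post-processing, and $O(\kappa\log\kappa)$ iterations with restarts.

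The upper bound adapts the arguments of \cite{AHLL,Fer,LFP} to the basic inequality of \cite{BMSZ}. The main contribution is the lower bound. Hiding coordinates by orthogonality, so that they are revealed in sequence, is a classical device \cite{Nem94,CDHS}. The new ingredient is a polyhedral function on which a whole run reveals only three new coordinates, from any restart point. The run excites a slowly decaying primal-dual oscillation, and that oscillation keeps the remaining coordinates hidden.

Section \ref{sec2} gives the model and the basic inequality. Section \ref{sec3} proves the matching bounds. Section \ref{sec4} treats other splitting methods and sharp problems, and Section \ref{sec5} concludes.

\medskip\noindent{\bf Notations.} The norm $\|\cdot\|$ is Euclidean or spectral, $\|w\|_H^2=w\tr Hw$, and $[z]_+=\max\{z,0\}$. We write $\mathbf 1$ for the vector of ones, $B^\dagger$ for the pseudoinverse of $B$, and $\dist(w)$ for the distance from $w$ to $\C W^*$. Squares and quotients of vectors are componentwise. A convex function is polyhedral if its epigraph is a polyhedron.

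\section{Preliminaries}\label{sec2}

\begin{definition}\label{def-lqp}
For $0<\mu<1$ and $z>0$, the LQP regularizer \cite{ATB} is
\[
d(v,z)=\sum_j\Big[\tfrac12(v_j-z_j)^2+\mu\big(z_j^2\log(z_j/v_j)+v_jz_j-z_j^2\big)\Big]
\]
if $v>0$, and $+\infty$ otherwise.
\end{definition}
Its gradient can be written as
\begin{equation}\label{grad}
\nabla_vd(v,z)=(1+\mu)(v-z)-\mu(v-z)^2/v .
\end{equation}
Put
\[
Q_0=(1-\mu)rI+\beta\operatorname{diag}(A_1\tr A_1,\ldots,A_p\tr A_p)-\beta A\tr A,\qquad Q=Q_0+2\mu rI .
\]
The parameter rule $(1-\mu)r>(p-1)\beta\max_i\|A_i\|^2$ of \cite{BMSZ} implies $Q_0\succ0$. We fix $\alpha,\tau,\beta,r,\mu$ and a number $\Lambda\ge\max\{1,((1-\mu)r)^{-1}\}$, and consider problems for which
\begin{equation}\label{stand}
B\textrm{ has full column rank},\quad Q_0\succ0,\quad\|A\|,\|B\|,\|B^\dagger\|,\|Q_0^{-1}\|\le\Lambda .
\end{equation}
All subproblems then have unique solutions, and $x^k>0$. The positive constants $c,C,C_i,\kappa_0,R_0$, and those hidden in $O,\Omega,\Theta$, depend only on these six numbers. The values of $c$ and $C$ may change from line to line.

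The set $\C W^*$ is the zero set of the maximal monotone KKT mapping
\[
\C T(w)=\big(\partial f(x)-A\tr\lambda,\ \partial g(y)-B\tr\lambda,\ Ax+By-b\big).
\]
Let $\C W$ be the set of $w=(x,y,\lambda)$ with $f(x)+g(y)<\infty$. For $\bar w,w\in\C W$ define
$\Gap(\bar w,w)=\C L(\bar x,\bar y,\lambda)-\C L(x,y,\bar\lambda)$.
This function is convex in $\bar w$, and the subgradient inequality gives
\begin{equation}\label{gapT}
\Gap(\bar w,w)\ge\langle v,\bar w-w\rangle\qquad\forall v\in\C T(w).
\end{equation}

\begin{definition}\label{def-class}
The class $\C P(\kappa,R)$ consists of the problems (\ref{prob}) of any dimension that satisfy (\ref{stand}), each with an initial point $w^0$ such that $x^0>0$, $\dist(w^0)\le1$ and\begin{equation}\label{eb}
\dist(w)\le\kappa\|v\|\qquad\forall v\in\C T(w)
\end{equation}
for every $w$ in the ball $\|w-w^0\|\le R$.
\end{definition}

\begin{definition}\label{def-strat}
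An $(m,L)$-strategy performs $m$ runs of ADMM-LQP, each of at most $L$ iterations, and then outputs a point. The first run starts at $w^0$. Each later run starts at a point of the above ball with positive $x$-part. These points, the run lengths and the output are arbitrary deterministic functions of $A,B,b$, the parameters and all earlier iterates. We denote by $\C E(\kappa,L,m)$ the infimum over all such strategies of the supremum over $\C P(\kappa,R)$ of $\dist(\textrm{output})$.
\end{definition}

The next lemma is the contraction inequality of \cite[Section 3]{BMSZ}. We include a short proof, since we need uniform constants and do not assume that the $A_i$ have full rank. Let
\[
\sigma=\alpha+\tau,\qquad E^k=Ax^k+By^k-b,\qquad\Delta_k=\|w^{k+1}-w^k\|+\|\tilde w^k-w^k\| .
\]
The definition of $\C K$ lets us fix $\xi$ with $(1-\tau)^2/(1+\alpha)<\xi<2-\sigma$. In particular, $0<\sigma<2$. Define $H$ and $V_k$ by
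\[
\|w\|_H^2=\|x\|_Q^2+(1-\alpha)\beta\|By\|^2+\frac{\|\lambda-\alpha\beta By\|^2}{\sigma\beta},\qquad
V_k(w)=\|w^k-w\|_H^2+\xi\beta\|E^k\|^2 .
\]
Then $cI\preceq H\preceq CI$, and $c\|w^k-w^*\|^2\le V_k(w^*)\le C\|w^k-w^*\|^2$ for $w^*\in\C W^*$.

\begin{lemma}\label{le-basic}
Every run of ADMM-LQP satisfies
\begin{equation}\label{basic}
2\Gap(\tilde w^k,w)\le V_k(w)-V_{k+1}(w)-c\Delta_k^2\qquad\forall k\ge1,\ w\in\C W,
\end{equation}
and
\begin{equation}\label{stab}
\|w^k-w^*\|+\|\tilde w^k-w^*\|\le C\|w^l-w^*\|\qquad\forall k\ge l\ge0,\ w^*\in\C W^* .
\end{equation}
\end{lemma}
\textbf{Proof}. Write $E=E^{k+1}$, $q=B(y^{k+1}-y^k)$ and $\hat\lambda^k=\lambda^{k+\frac12}-\beta E$. By (\ref{grad}), $x\ge0$ and the optimality conditions of the subproblems,
\begin{equation}\label{opt}
\begin{split}
f(x^{k+1})-f(x)&\le\langle A\tr\tilde\lambda^k,x^{k+1}-x\rangle\\
&\quad+\tfrac12\big(\|x^k-x\|_Q^2-\|x^{k+1}-x\|_Q^2-\|x^{k+1}-x^k\|_{Q_0}^2\big),\\
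g(y^{k+1})-g(y)&\le\langle B\tr\hat\lambda^k,y^{k+1}-y\rangle .
\end{split}
\end{equation}
We have $\tilde\lambda^k=\lambda^k-\beta(E-q)$ and $\hat\lambda^k-\tilde\lambda^k=-\alpha\beta E-(1-\alpha)\beta q$. Also, $\lambda^k-\alpha\beta By^k$ changes by $-\sigma\beta E$ in one step. Adding the inequalities (\ref{opt}) therefore gives
\[
\begin{split}
2\Gap(\tilde w^k,w)\le{}&\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\|x^{k+1}-x^k\|_{Q_0}^2\\
&-\beta\big[(2-\sigma)\|E\|^2+(1-\alpha)\|q\|^2-2(1-\alpha)\langle E,q\rangle\big].
\end{split}
\]
For $k\ge1$, monotonicity of $\partial g$ yields $\langle\hat\lambda^k-\hat\lambda^{k-1},q\rangle\ge0$, that is,
$(1+\alpha)\langle E,q\rangle\le\alpha\|q\|^2+(1-\tau)\langle E^k,q\rangle$.
Hence the bracket plus $\xi(\|E^k\|^2-\|E\|^2)$ is at least
\[
(2-\sigma-\xi)\|E\|^2+\frac{\|(1-\alpha)q-(1-\tau)E^k\|^2}{1+\alpha}+\Big(\xi-\frac{(1-\tau)^2}{1+\alpha}\Big)\|E^k\|^2\ge c(\|E\|^2+\|q\|^2).
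\]
This proves (\ref{basic}). Taking $w=w^*$ and using (\ref{gapT}) proves (\ref{stab}) for $l\ge1$.

For the first step, (\ref{opt}) at $w^*$ gives
\[
\|x^1-x^*\|_Q^2\le\|x^0-x^*\|_Q^2+2\langle\tilde\lambda^0-\lambda^*,A(x^1-x^*)\rangle,\qquad
\langle\hat\lambda^0-\lambda^*,B(y^1-y^*)\rangle\ge0 .
\]
After inserting the definitions of $\tilde\lambda^0$ and $\hat\lambda^0$, these inequalities bound first $\|x^1-x^*\|$ and then $\|y^1-y^*\|$ by $C\|w^0-w^*\|$. The multiplier updates are affine, so (\ref{stab}) follows for $l=0$. $\blacksquare$

\section{Complexity analysis of restarted ADMM-LQP}\label{sec3}

\subsection{Upper bound for the shifted average}

\begin{theorem}(Contraction of one run)\label{th-up}
There is a constant $C_0$ with the following property. Let $\kappa\ge1$, $L\ge2$ and $d_0=\dist(w^0)$. If (\ref{eb}) holds whenever $\|w-w^0\|\le C_0d_0$, then the shifted average satisfies
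\[
\dist(\bar w)^2\le C\,\frac\kappa L\,e^{-cL/\kappa^2}d_0^2 .
\]
\end{theorem}
\textbf{Proof}. Let $z$ be a convex combination of the $\tilde w^k$, and put $\hat z=(I+\kappa\C T)^{-1}z$. Then $\|\hat z-w^*\|\le\|z-w^*\|$ for all $w^*\in\C W^*$. By (\ref{stab}), a suitable $C_0$ makes (\ref{eb}) available at $\hat z$. Since $(z-\hat z)/\kappa\in\C T(\hat z)$, inequalities (\ref{eb}) and (\ref{gapT}) give
\begin{equation}\label{res}
\dist(z)^2\le4\|z-\hat z\|^2\le4\kappa\Gap(z,\hat z).
\end{equation}

For $k\ge1$, let $w^*$ attain $v_k=\min_{\C W^*}V_k$, and put $\chi_k=V_k(w^*)-V_{k+1}(w^*)$. By (\ref{basic}), $c\Delta_k^2\le\chi_k\le v_k$. For $z=\tilde w^k$ we have $\|\hat z-w^*\|\le C\sqrt{v_k}$, so
\[
2\Gap(z,\hat z)\le\chi_k+2\langle w^{k+1}-w^k,H(\hat z-w^*)\rangle\le C\sqrt{\chi_kv_k}.
\]
It follows from (\ref{res}) that $v_k\le C(\dist(\tilde w^k)^2+\Delta_k^2)\le C\kappa\sqrt{\chi_kv_k}$. Thus $v_{k+1}\le v_k-\chi_k\le(1-c/\kappa^2)v_k$, and $v_{k_0}\le Ce^{-cL/\kappa^2}d_0^2$.

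Now take $z=\bar w$. Summing (\ref{basic}) from $k_0$ to $L-1$ gives $\Gap(z,\hat z)\le V_{k_0}(\hat z)/L$. By (\ref{stab}) with $l=k_0$, we have $V_{k_0}(\hat z)\le Cv_{k_0}$. The claim follows from (\ref{res}). $\blacksquare$

\subsection{A model iteration and a polyhedral function}

Let $\omega=1/\sigma-1>-\frac12$. For $h>0$ and a proper polyhedral function $G(u,t)$, the \emph{model iteration} is
\begin{equation}\label{model}
\left\{\begin{array}{l}
u^k=u^{k-1}+h(\nu^k-\gamma_u^k)-\omega h^2u^k,\\
t^k=t^{k-1}-h\gamma_t^k,\\
\nu^k=\nu^{k-1}-hu^k,
\end{array}\right.\qquad(\gamma_u^k,\gamma_t^k)\in\partial G(u^k,t^k).
\end{equation}
After eliminating $\nu^k$, each step is a strongly convex minimization, so it is well defined. Let hats denote the differences between two such sequences, and let $\hat z=(\hat u,\hat t,\hat\nu)$. Expanding $\|\hat z^{k-1}\|^2$ around $\hat z^k$ and using $\|\hat z^k-\hat z^{k-1}\|\ge h\|\hat u^k\|$, we get
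\begin{equation}\label{energy}
\|\hat z^k\|^2\le\|\hat z^{k-1}\|^2-2h\big(\langle\hat\gamma_u^k,\hat u^k\rangle+\langle\hat\gamma_t^k,\hat t^k\rangle\big)-(1+2\omega)h^2\|\hat u^k\|^2 .
\end{equation}
In particular, the step is nonexpansive.

To embed (\ref{model}) in ADMM-LQP, put $\bar r=(1+\mu)r$ and $a=h\sqrt{\bar r/(\sigma\beta)}$. Take matrices $U_1,U_2$ with orthonormal columns, a vector $t^\circ$ and a number $X>0$. Write $x=X\mathbf 1+(x',x'')$, let $y$ be a scalar, and consider the problem with $p=1$ given by
\begin{equation}\label{embed}
\min\big\{\bar rh\,G(U_1\tr x',\,t^\circ+U_2\tr x''):\ ax'=0,\ y=0,\ x\ge0\big\}.
\end{equation}
It satisfies (\ref{stand}) when $a\le1$. Write its multiplier as $\lambda=(\sqrt{\sigma\beta\bar r}\,\lambda',\lambda'')$. We call
\[
(u,t,\nu)=(U_1\tr x',\ t^\circ+U_2\tr x'',\ U_1\tr\lambda')
\]
the \emph{model coordinates} of $w$. Let $w_X=(X\mathbf 1,0,0)$.

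\begin{lemma}(Embedding)\label{le-embed}
Suppose that $a\le1$, that the starting point of a run and some saddle point of (\ref{embed}) lie within distance $R$ of $w_X$, and that $X\ge CR$. Then the model coordinates of $w^k$ lie within $CkR^2/X$ of the $k$th iterate of (\ref{model}) with the same start.
\end{lemma}
\textbf{Proof}. By (\ref{stab}), the run stays within $CR$ of $w_X$. Divide the optimality condition of the $x$-subproblem by $\bar r$, use (\ref{grad}), and multiply by $U_1\tr$ and $U_2\tr$. Together with the two dual updates, this gives (\ref{model}) with $(u^{k-1},t^{k-1})$ perturbed by a vector of norm at most $\|(x^k-x^{k-1})^2/x^k\|\le CR^2/X$. Nonexpansiveness gives the claim. $\blacksquare$

\medskip
We now define the hard function. Fix $m,L\ge1$ and $s_1>0$, set $\eta=10^{-4}$, and assume
\begin{equation}\label{hcond}
(1+|\omega|)h\le\eta/72,\qquad hL\ge1 .
\end{equation}
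Define
\begin{equation}\label{scales}
\begin{gathered}
\rho=e^{(1+|\omega|)h^2},\qquad\Gamma=\rho^L,\qquad\delta=\frac{\eta}{\sqrt{8hL\Gamma}},\\
\theta_j=\eta^2s_{2j-1},\qquad s_{2j}=\frac{\eta^3\delta}{\Gamma}\,\theta_j,\qquad s_{2j+1}=\eta^2s_{2j}.
\end{gathered}
\end{equation}
Thus $s_{i+1}\le\eta^2s_i$ and $s_{2j+1}=(\eta^7\delta/\Gamma)s_{2j-1}$.

Choose a polyhedral norm $N$ on $\mathbb R^{m+1}$ that is invariant under sign changes of the coordinates and satisfies $\|u\|\le N(u)\le2\|u\|$. For instance, take $N(u)=2\max_v\langle v,u\rangle$, where $v$ ranges over a finite sign-invariant $1$-net of the unit sphere. For $u\in\mathbb R^{m+1}$ and $t\in\mathbb R^{2m+2}$ put
\[
M_i=\max\Big\{\delta N(u),\ \eta^{-1}\sum_{l<i}t_l\Big\},\qquad
\phi_j=s_{2j-1}(t_{2j-1}-\eta s_{2j-1})-\theta_ju_j .
\]
On the box $0\le t_i\le s_i$, $i=1,\ldots,2m+2$, let
\begin{equation}\label{G}
G(u,t)=\sum_{j=1}^{m+1}\big(\theta_ju_j+[\phi_j]_+\big)+\sum_{i=1}^{2m+2}\psi_i,\qquad
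\psi_i=s_i\max\{t_i,\ M_i-s_i-6t_i\},
\end{equation}
and let $G=+\infty$ elsewhere.

\emph{Level $j$} consists of $u_j,\nu_j,t_{2j-1},t_{2j}$. It is \emph{fresh} if $u_j=\nu_j=0$, $t_{2j-1}=s_{2j-1}$ and $t_{2j}=s_{2j}$. Let $G_n$ be the function on $\mathbb R^n\times\mathbb R^{2n}$ obtained from $G$ by holding the levels $j>n$ at their fresh values. In particular, $G_{m+1}=G$. When we work with $G_n$, the vectors $\theta$ and $s$ are truncated accordingly. The function $G_n(u,t)-\langle\theta,u\rangle$ is minimized at the origin, so $(u,t,\nu)=(0,0,\theta)$ is a fixed point of (\ref{model}).

\medskip\noindent{\bf Remark 1} {\it The mechanism is as follows. Each $t_i$ sinks while $M_i$ is small and is pushed up while $M_i$ is large. When $t_{2j-1}$ comes close to zero, the cost $\theta_ju_j$ is switched on abruptly, and $(u_j,\nu_j)$ begins to rotate around $(0,\theta_j)$. The rotation holds $t_{2j}$ up, and $t_{2j}$ hides all later levels. Holding up a variable of relative size $\delta$ damps the rotation only at the rate $h\delta^2$. This explains the square root in the final bound.}\medskip

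\begin{lemma}(Subgradients)\label{le-sub}
Let $(\gamma_u,\gamma_t)\in\partial G_n(u,t)$ and $F=\gamma_u-\theta$. There are $\pi\in[0,1]^n$ and $\zeta\in\mathbb R^n$ such that the following statements hold.

\noindent(a) $F_j=\zeta_j-\pi_j\theta_j$, $\ \zeta_ju_j\ge0$ and $\|\zeta\|\le8\delta^2\|u\|$. Moreover, $\pi_j=0$ if $\phi_j<0$, and $\pi_j=1$ if $\phi_j>0$.

\noindent(b) Up to a normal vector of $[0,s_i]$ at $t_i$, the $i$th component of $\gamma_t$ lies in $[-6s_i,3s_i]$. If $M_i>8s_i$, it lies in $[-6s_i,-4s_i]$ in the same sense.

\noindent(c) $\langle F,u\rangle+\langle\gamma_t,t\rangle\ge\sum_{i\le2n}s_it_i+\eta\sum_{j\le n}\pi_js_{2j-1}^2$.

\noindent(d) $\|F\|\le\|u\|+\|t\|$ and $\|t\|\le\|\gamma_t\|+2\|u\|$.

\noindent(e) If $t_{2n}\ge\eta s_{2n}$, then $(\gamma_u,\gamma_t)$, padded with zeros, is a subgradient of $G$ at the point obtained from $(u,t)$ by appending fresh levels.
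\end{lemma}
\textbf{Proof}. Split the subgradient according to the terms of (\ref{G}) and the box. Let $\pi_j\nabla\phi_j$ be the part from $[\phi_j]_+$, and let $\zeta$ be the $u$-part from all the $\psi_i$.

(a) The term $\psi_i$ contributes to $\zeta$ only if $\delta N(u)=M_i\ge s_i+7t_i\ge s_i$, and its contribution has norm at most $2\delta s_i$. Summing over $s_i\le\delta N(u)$ gives $\|\zeta\|\le4\delta^2N(u)\le8\delta^2\|u\|$. Each $\psi_i$ is even and convex in $u_j$, so $\zeta_ju_j\ge0$.

(b) The slope of $\psi_i$ in $t_i$ lies in $[-6s_i,s_i]$, and equals $-6s_i$ if $M_i>8s_i$. The terms $[\phi_j]_+$ add a number in $[0,s_i]$. The terms $\psi_l$ with $l>i$ add a nonnegative number that is at most $\eta^{-1}\sum_{l>i}s_l\le s_i$.

(c) For $i\le2n$, convexity shows that $\psi_i$ contributes at least $\psi_i(u,t)-\psi_i(0,0)\ge s_it_i$. The remaining $\psi_i$ and the box contribute nonnegative amounts, because they are minimized at the origin. For $j\le n$, the term $[\phi_j]_+$ contributes $\pi_j(\phi_j+\eta s_{2j-1}^2)\ge\eta\pi_js_{2j-1}^2$.

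(d) If $\pi_j>0$, then $\phi_j\ge0$, which implies $\theta_j\le\eta(t_{2j-1}+|u_j|)$. With (a), this gives the first bound. By (c),
\[
\|t\|^2\le\sum_is_it_i\le\|\gamma_t\|\|t\|+(\|u\|+\|t\|)\|u\| .
\]
This gives the second bound when $\|t\|>\|u\|$, and the other case is trivial.

(e) Near the extended point we have $\phi_j>0$ for $j>n$. We also have $M_i>8s_i$ for $i>2n$, because $t_{2n}/\eta\ge s_{2n}$. In this neighborhood, setting $u_j=0$ for $j>n$ does not increase $G$: the sum $\theta_ju_j+[\phi_j]_+$ is unchanged, and $N(u)$ does not increase. By (b), raising $t_i$ to $s_i$ for $i>2n$ does not increase $G$ either. Hence $G$ locally dominates $G_n$ evaluated on the first $n$ levels, with equality at our point. The padded vector therefore satisfies the subgradient inequality locally, and by convexity globally. $\blacksquare$

\subsection{One run cannot pass a fresh level}

In this subsection $n\le m$, and we consider (\ref{model}) for $G_n$. Level $n$ is fresh at $k=0$, and \emph{the initial values of the earlier levels are arbitrary}. The quantities of Lemma \ref{le-sub} at step $k\ge1$ carry the superscript $k$. Put
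\[
Z^k=u^k+\ii(\nu^k-\theta)\in\mathbb C^n,\qquad D_k=\big(\|Z^k\|^2+\|t^k\|^2\big)^{1/2}.
\]
The first and third equations of (\ref{model}) become
\begin{equation}\label{rot}
(1+\ii h)Z^k=Z^{k-1}-\omega h^2u^k-hF^k .
\end{equation}
For every set $J$ of coordinates, it follows that
\begin{equation}\label{fb}
\|Z_J^{k-1}\|\le\rho\|Z_J^k\|+h\|F_J^k\|,\qquad\|Z_J^k\|\le\|Z_J^{k-1}\|+h\|F_J^k\| .
\end{equation}
The second inequality uses the nonexpansiveness of the step for $G=0$. Applying (\ref{energy}) against the fixed point and using Lemma \ref{le-sub}(c), we get
\begin{equation}\label{diss}
D_k^2\le D_{k-1}^2-2h\sum_{i\le2n}s_it_i^k-2h\eta\sum_{j\le n}\pi_j^ks_{2j-1}^2 .
\end{equation}
Thus $D_k$ is nonincreasing. Since $\phi_j^k\le s_{2j-1}(2D_k-\eta s_{2j-1})$, for $k\ge1$ we have
\begin{equation}\label{on}
2D_k<\eta s_{2j-1}\quad\Longrightarrow\quad\pi_j^l=0\ \textrm{ for all }l\ge k .
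\end{equation}
For $i\in\{2n-1,2n\}$, let $T_i\le\infty$ be the first index $k$ with $t_i^k\le2\eta s_i$.

\begin{lemma}\label{le-rest}
For $k<T_{2n-1}$ we have $u_n^k=\nu_n^k=0$.
\end{lemma}
\textbf{Proof}. Suppose that $u_n^{k-1}=\nu_n^{k-1}=0$. Then
\[
\big(1+(1+\omega)h^2\big)u_n^k=-h\big((1-\pi_n^k)\theta_n+\zeta_n^k\big).
\]
Multiplying by $u_n^k$ and using $\zeta_n^ku_n^k\ge0$ gives $|u_n^k|\le(1-\pi_n^k)\theta_n$. If $k<T_{2n-1}$, then $\phi_n^k>\eta s_{2n-1}^2-\theta_n^2>0$. Hence $\pi_n^k=1$, and so $u_n^k=\nu_n^k=0$. $\blacksquare$

\medskip
The next lemma shows that a fresh variable can sink only if the oscillations before it are small. This also controls the multipliers, on which $G$ does not depend.

\begin{lemma}\label{le-quiet}
Let $i\in\{2n-1,2n\}$, $T_i<\infty$ and $J=\{j:2j-1<i\}$. Then there is an index $k$ with $1\le k<T_i$ such that
\[
\sum_{l<i}t_l^k\le8\eta s_i,\qquad t_i^k\le3\eta s_i,\qquad\|Z_J^k\|\le\frac{s_i}{\delta\eta^2}.
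\]
\end{lemma}
\textbf{Proof}. Let $\ell=\lfloor\eta/(24h)\rfloor$. By (\ref{hcond}), $\ell\ge3$ and $\eta/48\le h\ell\le\eta/24$. By Lemma \ref{le-sub}(b), a coordinate $t_l$ that lies in $[0,s_l]$ falls by at most $3hs_l$ and rises by at most $6hs_l$ in one step. Hence $T_i\ge(1-2\eta)/(3h)>2\ell+1$. On the window $I=\{T_i-2\ell,\ldots,T_i-1\}$ we have $2\eta s_i<t_i^k\le3\eta s_i$.

Call $k$ \emph{loud} if $M_i^k>8s_i$. A loud step in $I$ raises $t_i$ by at least $4hs_i$. If $I$ contained at least $\ell$ loud indices, then
\[
t_i^{T_i-1}\ge t_i^{T_i-2\ell-1}+\ell hs_i>2\eta s_i+3hs_i ,
\]
which is incompatible with $t_i^{T_i}\le2\eta s_i$. So there is $k$ such that $k$ and $k+\ell$ both lie in $I$ and neither is loud. This gives the first two claims, as well as
\[
\|u^k\|,\ \|u^{k+\ell}\|\le e:=8s_i/\delta .
\]

Let $k\le l\le k+\ell$ and $j\in J$. Then
$t_{2j-1}^l\le8\eta s_i+6h\ell s_{2j-1}\le\eta s_{2j-1}/2$.
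Thus $\pi_j^l>0$ forces $\theta_j|u_j^l|\ge\eta s_{2j-1}^2/2$, and so $\pi_j^l\theta_j\le2\eta^3|u_j^l|$. By Lemma \ref{le-rest}, $u^l$ vanishes outside $J$. Lemma \ref{le-sub}(a) and (\ref{hcond}) now show that $\tilde F^l=F_J^l+\omega hu_J^l$ satisfies $\|\tilde F^l\|\le\|u_J^l\|$.

Let $z=\max_{k\le l\le k+\ell}\|Z_J^l\|$. By (\ref{rot}), $\|Z_J^l-Z_J^k\|\le2h\ell z$, and hence $\|\tilde F^l\|\le e+2h\ell z$. The identity
\[
u_J^{k+\ell}-u_J^k=h\sum_{l=k+1}^{k+\ell}\big(\operatorname{Im}Z_J^l-\tilde F^l\big)
\]
then gives $\|\operatorname{Im}Z_J^k\|\le2e/(h\ell)+e+4h\ell z$. Consequently $z\le2e/(h\ell)+2e+6h\ell z$. Since $h\ell\le1/20$, we conclude that
\[
z\le\frac{3e}{h\ell}\le\frac{1152\,s_i}{\delta\eta}\le\frac{s_i}{\delta\eta^2}.\qquad\blacksquare
\]

\begin{theorem}(One level per run)\label{th-level}
If level $n$ is fresh at $k=0$, then $t_{2n}^k>2\eta s_{2n}$ for all $k\le L$.
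\end{theorem}
\textbf{Proof}. Suppose that $T_{2n}\le L$, and write $S=s_{2n-1}$, so that $\theta_n=\eta^2S$. Lemma \ref{le-quiet} with $i=2n$ gives an index $k_2<L$ with
\begin{equation}\label{k2}
\|Z^{k_2}\|\le\eta\theta_n/\Gamma,\qquad t_{2n-1}^{k_2}\le8\eta s_{2n}\le2\eta S .
\end{equation}
Hence $T_{2n-1}\le k_2$. Lemma \ref{le-quiet} with $i=2n-1$ and Lemma \ref{le-rest} give an index $k_1$ with $1\le k_1<k_2$ such that, for $J=\{1,\ldots,n-1\}$,
\begin{equation}\label{k1}
\|Z_J^{k_1}\|\le\frac S{\delta\eta^2},\qquad|Z_n^{k_1}|=\theta_n,\qquad\|t^{k_1}\|\le11\eta S+s_{2n}\le12\eta S .
\end{equation}
We show that $|Z_n|$ cannot fall from its value in (\ref{k1}) to that in (\ref{k2}). Put $D=D_{k_1}$. By Lemma \ref{le-sub}(a) and (\ref{scales}),
\begin{equation}\label{fric}
\Gamma h\sum_{k=k_1+1}^{k_1+L}\|\zeta^k\|\le8\delta^2hL\Gamma D=\eta^2D .
\end{equation}

\emph{Step 1: the earlier levels are almost at rest at $k_1$.} If $n\ge2$, then (\ref{k1}) gives $D\le2S/(\delta\eta^2)\le2\eta^5s_{2n-3}$. By (\ref{on}), $\pi_j^k=0$ for all $j\in J$ and $k\ge k_1$. Iterating the first inequality of (\ref{fb}) back from $k_2$, and using (\ref{k2}) and (\ref{fric}), we obtain
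\[
\|Z_J^{k_1}\|\le\eta\theta_n+\eta^2D .
\]
This holds trivially for $n=1$. Therefore $D\le\eta\theta_n+\eta^2D+\theta_n+12\eta S$, which yields
\begin{equation}\label{Dsmall}
D\le13\eta S,\qquad\eta^2D\le13\eta\theta_n,\qquad\|Z^{k_1}\|\le2\theta_n .
\end{equation}

\emph{Step 2: the cost $\theta_nu_n$ is switched on abruptly and stays on.} By (\ref{diss}) and (\ref{Dsmall}),
\begin{equation}\label{pisum}
h\sum_{k>k_1}\pi_n^k\le\frac{D^2}{2\eta S^2}\le85\eta .
\end{equation}
Again by (\ref{diss}), some index $k_3$ with $0<k_3-k_1\le\lceil1/h\rceil\le L$ satisfies $\sum_is_it_i^{k_3}\le D^2/2$. Thus $\|t^{k_3}\|\le D^2/(2S)+s_{2n}\le86\theta_n$. The second inequality of (\ref{fb}), together with (\ref{fric})--(\ref{pisum}), gives
\[
\|Z^{k_3}\|\le2\theta_n+13\eta\theta_n+85\eta\theta_n\le3\theta_n .
\]
So $2D_{k_3}\le178\eta^2S<\eta S$, and (\ref{on}) shows that $\pi_n^k=0$ for $k\ge k_3$.

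\emph{Step 3: the new oscillation survives.} By (\ref{hcond}), $\rho^{k_3-k_1}\le2$. Iterating the first inequality of (\ref{fb}) for the coordinate $n$ gives
\[
\theta_n=|Z_n^{k_1}|\le\Gamma|Z_n^{k_2}|+\Gamma h\sum_{k=k_1+1}^{k_2}|\zeta_n^k|+2\theta_nh\sum_{k>k_1}\pi_n^k\le(1+13+170)\eta\theta_n<\theta_n .
\]
This is a contradiction. $\blacksquare$

\subsection{The minimax error and the number of restarts}

\begin{theorem}(Restart complexity)\label{th-main}
For all $\kappa\ge\kappa_0$, $R_0\le R<\infty$, and integers $L\ge\kappa$ and $m\ge1$,
\begin{equation}\label{main}
\Big(c\,\frac\kappa L\,e^{-CL/\kappa^2}\Big)^{m/2}\le\C E(\kappa,L,m)\le\Big(C\,\frac\kappa L\,e^{-cL/\kappa^2}\Big)^{m/2}.
\end{equation}
The lower bound holds already for polyhedral problems. Whenever the upper bound is less than one, it is attained by restarting from the shifted average.
\end{theorem}
\textbf{Proof}. \emph{Upper bound.} Let $q$ be the factor of $d_0^2$ in Theorem \ref{th-up}. We prove the bound $(4q)^{m/2}$. If $q>1/4$, it suffices to output $w^0$. Otherwise each run at least halves the distance to $\C W^*$. By (\ref{stab}) and induction, all restart points, and all balls required in Theorem \ref{th-up}, lie within $C\sum_n2^{-n}\le R_0$ of $w^0$. The final error is then at most $q^{m/2}$.

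\emph{Construction of the instance.} Let $h=C_1/\kappa$, where $C_1\ge1$ is the constant in (\ref{ebhard}) below, which does not depend on $h$. For large $\kappa_0$, condition (\ref{hcond}) holds and $a\le1$. Take $s_1=1/(2+2\sqrt{\sigma\beta\bar r})$. We use (\ref{embed}) with $t^\circ=s$ and $w^0=w_X$, and let $x'$ and $x''$ each have dimension $2(m+1)(L+3)$. Choose $X>R+1$ so large that Lemma \ref{le-embed} applies with error at most $\eta s_{2m}$ for $k\le L$.

The data $A,B,b,w^0$ do not depend on $U_1,U_2$. For any $U_1,U_2$ and any $G_n$, the point
\[
x'=0,\quad x''=-U_2s,\quad y=0,\quad\lambda'=U_1\theta,\quad\lambda''=0
\]
is a saddle point within distance one of $w^0$.

Fix a strategy. We may give it all $L$ iterates of each run. When it has chosen the starting point of run $n$, select column $n$ of $U_1$ and columns $2n-1,2n$ of $U_2$, keeping the columns of each matrix orthonormal. Choose the new column of $U_1$ orthogonal to the parts $x',\lambda'$ of all points seen or chosen so far. Choose the new columns of $U_2$ orthogonal to their parts $x''$. Level $n$ is then fresh at the start of the run.

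Answer with the run of ADMM-LQP on problem (\ref{embed}) for $G_n$, which involves only the columns already chosen. By Theorem \ref{th-level} and Lemma \ref{le-embed}, all its iterates have $t_{2n}\ge\eta s_{2n}$. After run $m$, treat the output as one more starting point and choose the columns of level $m+1$ in the same way. The dimension is large enough for all these choices. The final instance is (\ref{embed}) for $G$.

\emph{Consistency and error.} At every iterate of run $n$, the levels $j>n$ are fresh, by the choice of the later columns. By Lemma \ref{le-sub}(e), the optimality conditions of the subproblems for $G_n$ imply those for $G$. The subproblems have unique solutions, so all answers are the true runs on the final instance.

Since $G(0,t)\ge\sum_is_it_i$ and $G(0,0)=0$, every solution has $t=0$. The output has $t_{2m+1}=s_{2m+1}$. Its distance to $\C W^*$ is therefore at least
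\[
s_{2m+1}=s_1\Big(\frac{\eta^{16}}{8hL\Gamma^3}\Big)^{m/2}\ge\Big(c\,\frac\kappa L\,e^{-CL/\kappa^2}\Big)^{m/2}.
\]

\emph{The error bound.} Let $\|w-w^0\|\le R$ and $v\in\C T(w)$. Then $x>0$, so for some $(\gamma_u,\gamma_t)\in\partial G(u,t)$,
\[
v=\big(\bar rh(U_1\gamma_u-\lambda'),\ \bar rhU_2\gamma_t,\ -\lambda'',\ ax',\ y\big).
\]
Replace $(x',x'',y,\lambda',\lambda'')$ by $(0,x''-U_2t,0,U_1\theta,0)$. The new point has positive $x$-part, since $\|t\|\le1$, and it is a saddle point. We have $\|u\|\le\|x'\|$ and $\|\lambda'-U_1\theta\|\le\|\lambda'-U_1\gamma_u\|+\|F\|$. Lemma \ref{le-sub}(d) thus gives
\begin{equation}\label{ebhard}
\dist(w)\le C\big(\|x'\|+\|\gamma_t\|+\|\lambda'-U_1\gamma_u\|+|y|+|\lambda''|\big)\le\frac{C_1}h\|v\|=\kappa\|v\| .
\end{equation}
So the instance belongs to $\C P(\kappa,R)$. $\blacksquare$

\begin{corollary}\label{cor}
Let $\kappa\ge\kappa_0$, $R_0\le R<\infty$ and $0<\epsilon<1$. Consider strategies that guarantee the error $\epsilon$ on $\C P(\kappa,R)$.

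\noindent(i) If $\epsilon^{1/m}\le c$, the least run length that suffices with $m$ runs is
\[
\Theta\Big(\kappa^2\log\big(1+\epsilon^{-2/m}/\kappa\big)\Big).
\]
Without restarts, this is $\Theta(\kappa/\epsilon^2)$ for $\kappa^{-1/2}\le\epsilon\le c$.

\noindent(ii) For every $K\ge1$ there are $c_K,\kappa_K>0$ such that, for $\kappa\ge\kappa_K$, a strategy that uses at most $K\kappa\log(1/\epsilon)$ iterations in total needs at least $c_K\log(1/\epsilon)$ runs in the worst case. This holds even if the run lengths are chosen adaptively. Conversely, $\lceil\log_2(1/\epsilon)\rceil$ runs of length $\lceil C\kappa\rceil$ suffice.
\end{corollary}
\textbf{Proof}. (i) The assumption on $\epsilon$ and the lower bound for $L=\lceil\kappa\rceil$ exclude $L<\kappa$. Put $z=L/\kappa^2$ and $Y=\epsilon^{-2/m}/\kappa$. By (\ref{main}), the condition $ze^{Cz}\ge cY$ is necessary and $ze^{cz}\ge CY$ is sufficient. Now use $ze^{Cz}\le e^{(C+1)z}-1$ and $ze^{cz}\ge(e^{cz}-1)/c$.

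(ii) Suppose that the strategy uses at most $m$ runs. For a number $z\ge1$, cut the runs into pieces of length at most $L=\lceil z\kappa\rceil$. This gives at most $m+(K/z)\log(1/\epsilon)$ pieces. By (\ref{stab}), they start within $CR$ of $w^0$. Apply (\ref{main}) on $\C P(\kappa,CR)\subset\C P(\kappa,R)$. If $L\le\kappa^2$, we get
\[
m+\frac Kz\log\frac1\epsilon\ge\frac{2\log(1/\epsilon)}{\log(Cz)},
\]
with $C>1$. Choose $z$ such that $z\ge K\log(Cz)$, and take $c_K=1/\log(Cz)$ and $\kappa_K=2z$. The converse is the upper bound in (\ref{main}). $\blacksquare$

\medskip\noindent{\bf Remark 2} {\it The hard instance has $p=1$ and a small matrix $A$. One can append decoupled scalar variables, each fixed by its own equation, to obtain any $p$ and $\|A_i\|=1$ for all $i$. The proof is unchanged. So the lower bound does not come from choosing $r$ much larger than the rule of \cite{BMSZ} requires.}

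\section{Extension to other methods and to sharp problems}\label{sec4}

\subsection{Euclidean splitting methods}

The logarithmic term entered the lower bound only as a perturbation. For the following methods no perturbation is needed, and we drop the constraint $x\ge0$.

\begin{theorem}\label{th-other}
For $\kappa\ge\kappa_0$ and $L\ge\kappa$, the lower bound in (\ref{main}) holds on polyhedral problems for each of the following methods, with absolute constants, a global error bound and unrestricted restart points:

\noindent(i) the proximal point method $w^{k+1}=(I+\C T)^{-1}w^k$;

\noindent(ii) the classical two-block ADMM with unit penalty and unit dual stepsize;

\noindent(iii) the primal-dual hybrid gradient method \cite{CP} with unit stepsizes and $\|A\|<1$.
\end{theorem}
\textbf{Proof}. Take $\omega=0$ and $\sigma=\beta=\bar r=1$ in the construction. Set $X=0$, and remove $y$ and the constraint $x\ge0$ from (\ref{embed}).

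(i) The proximal point method is exactly (\ref{model}) in the model coordinates.

(ii) Add a free block $y$ with zero cost, and the constraint $x-y=0$ with multiplier $\lambda_2$. Let $y$ be the block that is updated first. Then $y^{k+1}=x^k-\lambda_2^k$, and the new terms in the $x$-subproblem equal $\frac12\|x-x^k\|^2$ up to a constant. So $(x^k,\lambda'^k)$ follows the iteration in (i). The sequences $y^k$ and $\lambda_2^k$ are determined by it and by the starting point.

(iii) The iteration is $x^{k+1}=\operatorname{prox}_f(x^k+A\tr\lambda^k)$, $\lambda^{k+1}=\lambda^k-A(2x^{k+1}-x^k)$. Put $\hat x'=x'/\sqrt{1+h^2}$, $Ax=h\hat x'$ and $f(x)=hG(U_1\tr\hat x',s+U_2\tr x'')$. In the variables $(\hat x',x'',\lambda+Ax)$, this is again the iteration in (i).

These changes alter the constant in (\ref{ebhard}) by an absolute factor, and (\ref{ebhard}) now holds everywhere. After reducing $s_1$ by an absolute factor, the proof of Theorem \ref{th-main} applies without Lemma \ref{le-embed}. $\blacksquare$

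\subsection{Problems with a sharp duality gap}

Let $\C P^\sharp(\kappa)$ consist of the problems that satisfy (\ref{stand}) and have a unique saddle point $w^*$, with $x^0>0$, $\|w^0-w^*\|\le1$ and
\begin{equation}\label{sharp}
\|\bar w-w^*\|\le\kappa\sup\{\Gap(\bar w,w):\ w\in\C W,\ \|w-w^*\|\le1\}\qquad\forall\bar w\in\C W .
\end{equation}
This is a version of the sharpness condition of \cite{AHLL}. It asks for linear growth of the gap. Strategies are as in Definition \ref{def-strat}, without the ball. Here smoother weights reduce the number of restarts exponentially. The idea of speeding up ergodic averages by smooth weights is known for quasiperiodic dynamics \cite{DY}.

\begin{theorem}\label{th-sharp}
(i) Let $\kappa\ge1$ and $0<\epsilon\le1/2$. On $\C P^\sharp(\kappa)$, the error $\epsilon$ can be reached with $O(\kappa\log(1/\epsilon))$ iterations of ADMM-LQP in $\lceil\log_2\log_2(1/\epsilon)\rceil+1$ runs.

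\noindent(ii) For $\kappa_0\le\kappa\le L\le c\kappa^2$, the best worst-case error of a $(1,L)$-strategy on $\C P^\sharp(\kappa)$ is $\Theta(\kappa/L)$. The lower bound holds on linear programs with four variables.
\end{theorem}
\textbf{Proof}. (i) Consider a run that starts at distance $d_0$ from $w^*$. For an integer $\ell\ge1$, define iterated moving averages and their errors by
\[
\bar w^{0,k}=\tilde w^k,\qquad\bar w^{j+1,k}=\frac1\ell\sum_{l=0}^{\ell-1}\bar w^{j,k+l},\qquad e_j=\sup_{k\ge j+1}\|\bar w^{j,k}-w^*\| .
\]
Write $\bar w^{j,k}=\sum_la_l\tilde w^{k+l}$, where the $a_l$ are nonnegative and sum to one. Let $k\ge j+2$. By convexity and (\ref{basic}),
\[
\Gap(\bar w^{j+1,k},w)\le\frac1{2\ell}\sum_la_l\big(V_{k+l}(w)-V_{k+\ell+l}(w)\big).
\]
Insert $V_l(w)=V_l(w^*)-2\langle w^l-w^*,H(w-w^*)\rangle+\|w-w^*\|_H^2$. The last term cancels, and $0\le V_l(w^*)\le Cd_0^2$.

Since $\lambda^l=\tilde\lambda^l+\beta(Ax^{l+1}+By^l-b)$, the vector $w^l-w^*$ is a fixed linear function, of norm at most $C$, of $\tilde w^{l-1}-w^*$ and $\tilde w^l-w^*$. Hence $\|\sum_la_l(w^{k+l}-w^*)\|\le Ce_j$, and the same holds with $k+\ell$ in place of $k$. Now (\ref{sharp}) and (\ref{stab}) give, with some $C_2\ge1$,
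\begin{equation}\label{rec}
e_{j+1}\le\frac{C_2\kappa}\ell\,(d_0^2+e_j),\qquad e_0\le C_2d_0 .
\end{equation}
Take $\ell=\lceil5C_2^2\kappa\rceil$. Then $e_j\le d_0^2/4+5^{-j}d_0$ for $j\ge1$, and $\bar w^{j,j+1}$ is available after $j\ell+2$ iterations.

Let run $n$ use $j=2^{n-1}$, and restart from $\bar w^{j,j+1}$. By induction, the error after run $n$ is at most $2^{-2^{n-1}}$. The total number of iterations up to that point is $O(\kappa2^n)$. This proves (i).

(ii) The upper bound is (\ref{rec}) with $j=0$ and $\ell=L-2$. For the lower bound, let $h=C_3/\kappa$, with $C_3\ge1$ fixed below, and let $\varsigma\le1/2$ be a sufficiently small positive constant. We have $hL\ge1$. The choice of $c$ and $\kappa_0$ ensures $(1+|\omega|)h^2L\le1/20$ and $a\le1$. Put $\delta=\varsigma/(30hL)$. For $u\in\mathbb R^2$, $t\in\mathbb R$ and $\vartheta\ge0$, let
\[
G^\vartheta(u,t)=t\ \textrm{ if }t\ge\max\{\delta\|u\|_1,\vartheta\},\qquad G^\vartheta(u,t)=+\infty\ \textrm{ otherwise}.
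\]
Use (\ref{embed}) with identity matrices $U_1,U_2$ and $t^\circ=0$. Start from $u^0=(\varsigma,0)$, $\nu^0=(0,\varsigma)$ and $t=y=\lambda''=0$.

First consider (\ref{model}) for $G^0$, and put $Z=u+\ii\nu$. By (\ref{energy}), $\|Z^k\|$ and $|t^k|$ are at most $\sqrt2\varsigma$. There are $\pi^k\ge0$ with $\gamma_t^k=1-\pi^k$ and $\|\gamma_u^k\|\le\sqrt2\delta\pi^k$. Summing the equation for $t$ gives $h\sum_{k=1}^L\pi^k=hL+t^L\le2hL$. By (\ref{rot}) with $F=\gamma_u$, for $k\le L$,
\[
\|Z^k-(1+\ii h)^{-k}Z^0\|\le2\sqrt2\,\delta hL+\sqrt2\,|\omega|h^2L\varsigma\le0.17\varsigma .
\]
The real part of $(1+\ii h)^{-k}Z^0$ has norm $(1+h^2)^{-k/2}\varsigma\ge0.97\varsigma$. Hence $t^k\ge\delta\|u^k\|\ge0.8\,\delta\varsigma$ for $1\le k\le L$.

By Lemma \ref{le-embed}, for large $X$ the iterates of ADMM-LQP have $t^k>\delta\varsigma/2$ for $1\le k\le L$. They are therefore also the iterates for $\vartheta=\delta\varsigma/4$ and for $\vartheta=\delta\varsigma/2$. These two problems have the saddle points $(u,t,\nu,y,\lambda'')=(0,\vartheta,0,0,0)$. So on one of them the error is at least $\delta\varsigma/8\ge c\kappa/L$.

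It remains to check (\ref{sharp}), which also implies uniqueness. We have
\[
\Gap(\bar w,w)=\bar rh\big(\bar t-t-\langle\nu,\bar u\rangle+\langle\bar\nu,u\rangle\big)-\lambda''\bar y+\bar\lambda''y .
\]
Take $t=\vartheta$. Take $u,\nu,y,\lambda''$ of norm $\varsigma/6$ in the directions of $\bar\nu,-\bar u,\bar\lambda'',-\bar y$, respectively. This point is admissible, because $\delta\|u\|_1\le\vartheta$ and $\varsigma$ is small. Since $\bar t\ge\vartheta$, it gives $\Gap(\bar w,w)\ge(h/C_3)\|\bar w-w^*\|$ for a constant $C_3$ that does not depend on $h$. $\blacksquare$

\section{Concluding remarks}\label{sec5}

Under an error bound, the shifted average of \cite{BMSZ} extracts from a run of ADMM-LQP, in the worst case and up to the constants in (\ref{main}), all that any deterministic processing of its iterates can extract. Further acceleration requires feedback. Each run of length $L$ between $\kappa$ and $\kappa^2$ is worth a factor of order $\sqrt{\kappa/L}$, however the restart points are chosen. A sharp gap and a unique saddle point reduce the number of runs needed for the accelerated complexity to $O(\log\log(1/\epsilon))$, but not to one.

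The lower bounds concern deterministic strategies and fixed algorithmic parameters. They do not cover procedures that inspect the objective directly, such as crossover. The hard instances depend on $L$ and $m$. They are linear programs whose inequalities are handled exactly within the subproblem, and we do not claim the same bounds for a standard-form reformulation. We have not optimized the constants. It remains open whether the $O(\log\log(1/\epsilon))$ runs of Theorem \ref{th-sharp}(i) are necessary when $\kappa$ is large, and whether they suffice without uniqueness.

\end{document}
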